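# An Elementary Convergence Proof for the Multi-Domain Sampler

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multi-domain sampler of Zhou (2011) adapts both its target and its proposal. Its convergence and ergodicity were originally deduced from general theorems on stochastic approximation. We give a direct proof. After exponentiation, the differences between weights follow a linear mean recursion with a constant coefficient, so a law of large numbers is all that convergence requires. No Lyapunov function for the mean field, Poisson equation or stochastic approximation theorem is used. The original statement needs a correction, as it can fail when reinitialization is triggered by an arbitrary bounded set. Under the original conditions we prove both conclusions on the event that the parameters eventually stay in a compact subset of this set, which is also necessary outside degenerate cases. We then prove that this event has probability one when the set is large enough.

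## 1 Introduction

A Markov chain with a multimodal target may remain near one mode for a long time. The algorithm of Wang and Landau (2001) counters this by partitioning the sample space and penalizing each cell whenever it is visited. The multi-domain (MD) sampler (Zhou 2011) learns a global proposal at the same time. Its theoretical basis is Theorem 2 of that article, which asserts that the adaptive parameters converge and that sample averages obey a strong law of large numbers.

The original proof relies on several substantial results. Theorem 4.2 of Atchadé and Liu (2010) is invoked to show that the step size decreases. A Lyapunov function is constructed and three drift conditions are checked in order to apply Proposition 6.1 and Theorem 5.5 of Andrieu et al. (2005). The strong law is then outlined by a separate argument with the Poisson equation. Later convergence proofs for the Wang-Landau algorithm (Fort et al. 2015, 2017, Dai and Liu 2020) also combine a Lyapunov function with a general stochastic approximation theorem.

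In this article we prove a law of large numbers first and derive convergence from it. Let $\omega_i$ be the log weight of the $i$th cell, $\omega_i^*$ its ideal value, and $y_i=e^{\omega_i-\omega_i^*}$. The current target gives this cell probability $1/(Zy_i)$, where $Z$ is a normalizing constant. With $\kappa$ cells, the mean drift of $y_i$ is therefore
$$y_i\left(\frac1{Zy_i}-\frac1\kappa\right)=\frac1Z-\frac{y_i}{\kappa}.$$
The only nonlinear term is common to all cells and cancels in $y_i-y_j$. The proposal parameter also follows a linear mean recursion once the weights have converged.

Taken literally, the original theorem is false. The sampler is reinitialized whenever its parameters leave a fixed bounded set, and the stated conditions allow this to happen forever. Theorem 3 below keeps those conditions and proves both conclusions on the event that the run is stable. Theorem 4 proves stability with probability one by adding a requirement on the parameter set alone. The only limit theorem we quote is the strong law for bounded martingale differences.

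Section 2 gives the algorithm and the conditions, and Section 3 contains the convergence proof. The two examples in Section 4 show why a correction is needed. Section 5 discusses related work, and stability is proved in the Appendix.

## 2 Doubly adaptive MCMC

Let $p$ be a probability density on $\mathcal X\subseteq\mathbb R^m$, and partition $\mathcal X$ into measurable cells $\mathcal X_1,\ldots,\mathcal X_\kappa$. The parameter is $\theta=(\omega,\phi)\in\Theta=\Omega\times\Phi$, where $\Omega\subseteq\mathbb R^\kappa$. Write $\omega(x)=\omega_i$ for $x\in\mathcal X_i$ and define the working density
$$p_\omega(x)=e^{-\omega(x)}p(x)/Z(\omega).$$
We use one symbol for a measure or kernel and its density, and write $\mu(f)=\int f\,d\mu$. The Euclidean and supremum norms are $|\cdot|$ and $\|\cdot\|$.

Given a fixed proposal $q$, an adaptive proposal $t_\phi$ and $\alpha\in[0,1)$, accepted Metropolis-Hastings moves have density
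$$S_\theta(x,y)=(1-\alpha)\min\Big\{q(x,y),\frac{p_\omega(y)}{p_\omega(x)}q(y,x)\Big\}+\alpha\min\Big\{t_\phi(x,y),\frac{p_\omega(y)}{p_\omega(x)}t_\phi(y,x)\Big\}.$$
The transition kernel is $K_\theta f(x)=f(x)+\int[f(y)-f(x)]S_\theta(x,y)\,dy$. Let $S_0$ denote $S_\theta$ with $\alpha=0$ and $\omega=0$. Detailed balance gives $p_\omega K_\theta=p_\omega$ and $pS_0\le p$.

Fix a map $g:\mathcal X\to\Phi$ and a nonempty set $U\subseteq\{1,\ldots,\kappa\}$. Let $\mathbf 1_i$ and $\mathbf 1_U$ be the indicators of $\mathcal X_i$ and $\bigcup_{i\in U}\mathcal X_i$. The following is Algorithm 3 of Zhou (2011), with constants $\rho\in(0,1)$ and $\eta,\epsilon_\gamma>0$.

**Algorithm 1.** Start from $(X^1,\theta^1)=(\tilde x,\tilde\theta)\in\mathcal X\times\Theta$, with $\gamma_1=1$ and counters $c_1=\cdots=c_\kappa=0$. For $t=1,2,\ldots$:

1. If $\theta^t\notin\Theta$, put $(X^{t+1},\theta^{t+1})=(\tilde x,\tilde\theta)$ and call $t$ a *restart time*. Otherwise sample $X^{t+1}$ from $K_{\theta^t}(X^t,\cdot)$ and put
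$$\omega_i^{t+1}=\omega_i^t+\gamma_t[\mathbf 1_i(X^{t+1})-1/\kappa],\qquad \phi^{t+1}=\phi^t+\gamma_t[g(X^{t+1})-\phi^t]\mathbf 1_U(X^{t+1}).$$
2. If $\gamma_t<\epsilon_\gamma$, put $\gamma_{t+1}=\gamma_t/(1+\gamma_t)$. Otherwise add one to the counter of the cell containing $X^{t+1}$ and apply the *flatness test* $\max_i|c_i-\bar c|<\eta\bar c$, where $\bar c$ is the mean count. If it passes, put $\gamma_{t+1}=\rho\gamma_t$ and clear the counters. If it fails, put $\gamma_{t+1}=\gamma_t$.

Either the step size *stalls* forever at some $\gamma\ge\epsilon_\gamma$, or there is a random $\xi$ such that
$$\gamma_t=1/(t+\xi)\quad\text{for all large }t.\tag{1}$$
Note also that $\sum_i\omega_i^t$ never changes.

Put $\omega_i^*=\log p(\mathcal X_i)$, so that each cell has probability $1/\kappa$ under $p_{\omega^*}$, and put $\phi^*=p_{\omega^*}(g\mathbf 1_U)/p_{\omega^*}(\mathbf 1_U)$. The solution set $\Theta^*$ is the intersection of $\Theta$ with the line $\{(\omega^*+\beta,\phi^*):\beta\in\mathbb R\}$, where $\beta$ is added to every coordinate. Let $\theta^\infty$ be the point on this line whose weights sum to $\sum_i\tilde\omega_i$. For a function $h$ on $\mathcal X$, the desired conclusions are
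$$d(\theta^n,\Theta^*)\to0\qquad\text{and}\qquad\frac1n\sum_{t=1}^nh(X^t)\to p_{\omega^*}(h),\tag{2}$$
where $d$ is Euclidean distance. Zhou's conditions are as follows.

- **(C1)** $\mathcal X$ is compact and $p$ is positive on it; $\Theta$ is bounded and $\Theta^*\ne\emptyset$; $g$ and $h$ are bounded and measurable.
- **(C2)** For some $\delta_q,\epsilon_q>0$, we have $q(x,y)\ge\epsilon_q$ whenever $|x-y|\le\delta_q$.
- **(C3)** For some integer $\ell\ge1$, some $\delta>0$ and some probability measure $\nu$ charging every cell, $S_0^\ell(x,\cdot)\ge\delta\nu$ for all $x$.
- **(C4)** $t_\phi(x,y)$ is positive, and $\log t_\phi(x,y)$ has continuous partial derivatives in $\phi$.

We use two conventions from the original proof. The density $p$, which is differentiable there, is bounded. The derivatives in (C4), taken on an open set containing $\Phi$, are jointly continuous in $(x,y,\phi)$. Since (C3) forces $\nu$ to have a density, every $\omega_i^*$ is finite.

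Two comparisons are immediate from the formula for $S_\theta$. First,
$$K_\theta(x,\cdot)\ge(1-\alpha)\,e^{\omega(x)-\max_i\omega_i}\,S_0(x,\cdot).\tag{3}$$
Second, with $D=D(\theta,\theta')=2|\omega-\omega'|+\|\log t_\phi-\log t_{\phi'}\|$,
$$e^{-D}S_\theta\le S_{\theta'}\le e^DS_\theta.\tag{4}$$

## 3 Convergence and ergodicity

**Definition 1.** A run is *stable* if there is a compact subset of $\Theta$ that contains $\theta^t$ for all large $t$. Denote this event by $\mathcal E$.

For a closed $\Theta$, stability simply means that there are finitely many restarts.

### 3.1 Two averaging lemmas

Write $a_t\simeq b_t$ if $n^{-1}\sum_{t\le n}(a_t-b_t)\to0$, and let $\mathcal F_t$ be the history up to time $t$. If the variables $Y_t$ are uniformly bounded and $\mathcal F_{t+T}$-measurable for a fixed $T$, then
$$Y_t\simeq E(Y_t\mid\mathcal F_t)\quad\text{almost surely}.\tag{5}$$
For $T=1$ this is the strong law for bounded martingale differences (e.g., Azuma 1967). For general $T$, apply that law to each residue class modulo $T$.

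**Lemma 1.** *Let $f_\theta(x)$ be bounded, measurable, and Lipschitz in $\theta\in\Theta$ uniformly in $x$. Almost surely on $\mathcal E\cap\{\gamma_t\to0\}$,*
$$f_{\theta^t}(X^{t+1})\simeq p_{\omega^t}(f_{\theta^t}).$$

*Proof.* For $k\ge0$ put $u_t^k=K_{\theta^t}^kf_{\theta^t}$, with $u_t^k=0$ at restart times. On the given event $|\theta^{t+1}-\theta^t|\to0$, so $D(\theta^t,\theta^{t+1})\to0$ by (C4) and compactness. By (4), $\|K_{\theta'}f-K_\theta f\|\le2(e^D-1)\|f\|$. Hence $\|u_{t+1}^k-u_t^k\|\to0$ for each $k$. Using in turn (5), a shift of index, and this last fact, we get
$$u_t^k(X^{t+1})\simeq u_t^{k+1}(X^t)\simeq u_{t+1}^{k+1}(X^{t+1})\simeq u_t^{k+1}(X^{t+1}).$$
Thus, almost surely on the event, $f_{\theta^t}(X^{t+1})\simeq u_t^k(X^{t+1})$ for every $k$.

As $\Omega$ is bounded, (3) and (C3) give a $\delta'>0$ such that $K_\theta^\ell(x,\cdot)\ge\delta'\nu$ for all $x$ and $\theta\in\Theta$. So $K_\theta^\ell$ contracts the oscillation of a function by the factor $1-\delta'$, and it preserves the $p_\omega$-mean. For large $t$ it follows that
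$$\|u_t^{k\ell}-p_{\omega^t}(f_{\theta^t})\|\le2(1-\delta')^k\sup_\theta\|f_\theta\|.$$
Letting $k\to\infty$ proves the lemma. ∎

For a sequence $e_t$, define the running mean $\hat e_{t+1}=\gamma_t\sum_{s\le t}e_s$. Under (1),
$$\hat e_{t+1}-\hat e_t=\gamma_t(e_t-\hat e_t)\quad\text{for all large }t.\tag{6}$$

**Lemma 2.** *Assume (1), and let $z_{t+1}=z_t+\gamma_tv_t$ for all large $t$. If $v_t\simeq-az_t$ for a constant $a>0$, then $z_t\to0$.*

*Proof.* Put $e_t=v_t+az_t$, so that $\hat e_t\to0$. By (6), $w_t=z_t-\hat e_t$ eventually satisfies
$$w_{t+1}=(1-a\gamma_t)w_t+\gamma_t(1-a)\hat e_t.$$
For any $\epsilon>0$ we therefore have $|w_{t+1}|-\epsilon\le(1-a\gamma_t)(|w_t|-\epsilon)$ for all large $t$. Since $\sum\gamma_t=\infty$, this gives $\limsup|w_t|\le\epsilon$. ∎

### 3.2 The main theorem

**Theorem 3.** *Under (C1)–(C4), both limits in (2) hold almost surely on $\mathcal E$. In fact, $\theta^n\to\theta^\infty\in\Theta^*$ almost surely on $\mathcal E$.*

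*Proof.* *The step size.* Suppose that it stalls at $\gamma$. Once restarts and counter clearings have ceased, $\gamma(c_i-\bar c)$ has the same increments as $\omega_i^t$, so it is bounded. But $\bar c\to\infty$, so the flatness test eventually passes, a contradiction. Thus (1) holds.

*The weights.* The numbers $y_i^t=e^{\omega_i^t-\omega_i^*}$ are bounded away from $0$ and $\infty$. Expanding the exponential gives, for large $t$,
$$y_i^{t+1}=y_i^t+\gamma_t\left[y_i^t\mathbf 1_i(X^{t+1})-y_i^t/\kappa+O(\gamma_t)\right].$$
By Lemma 1,
$$y_i^t\mathbf 1_i(X^{t+1})\simeq y_i^t\,p_{\omega^t}(\mathcal X_i)=1/Z(\omega^t),$$
which does not depend on $i$. Lemma 2 with $z_t=y_i^t-y_j^t$ and $a=1/\kappa$ now gives $y_i^t-y_j^t\to0$. Hence $\omega_i^t-\omega_j^t\to\omega_i^*-\omega_j^*$ for all $i,j$. Since $\sum_i\omega_i^t$ is constant, $\omega^t$ converges to the weight vector of $\theta^\infty$, and $p_{\omega^t}\to p_{\omega^*}$ in total variation.

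*The proposal.* Lemma 1 and the preceding step give, in each coordinate,
$$[g(X^{t+1})-\phi^t]\mathbf 1_U(X^{t+1})\simeq p_{\omega^*}\big((g-\phi^t)\mathbf 1_U\big)=-\frac{|U|}{\kappa}(\phi^t-\phi^*).$$
By Lemma 2, $\phi^t\to\phi^*$. Thus $\theta^t\to\theta^\infty$. By stability this limit lies in $\Theta$, and hence in $\Theta^*$.

*The sample average.* Lemma 1 gives $h(X^{t+1})\simeq p_{\omega^t}(h)$, and $p_{\omega^t}(h)\to p_{\omega^*}(h)$. ∎

**Remark 1.** The event $\mathcal E$ cannot be enlarged outside degenerate cases. Suppose that $\tilde\theta\ne\theta^\infty$ and that $\Theta$ is closed or contains $\theta^\infty$. If $d(\theta^n,\Theta^*)\to0$, conservation of $\sum_i\omega_i^n$ forces $\theta^n\to\theta^\infty$. There are then finitely many restarts, and a tail of the sequence together with its limit is a compact subset of $\Theta$. So, up to a null set, (2) holds if and only if the run is stable.

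Let $\Phi_0$ be the closed convex hull of $\{\tilde\phi\}\cup g(\mathcal X)$. The inclusion $\Phi_0\subseteq\Phi$ is automatic if $\Phi$ is closed and convex. The next theorem, proved in the Appendix, gives the unconditional form of the result.

**Theorem 4.** *Assume (C1)–(C4) and $\Phi_0\subseteq\Phi$. There is an $R<\infty$, not depending on $\Omega$, such that $P(\mathcal E)=1$ whenever $\Omega\supseteq\{\omega:|\omega-\tilde\omega|\le R\}$. Both limits in (2) then hold almost surely.*

## 4 Two test examples

We show that (C1)–(C4) alone do not imply (2). Take $\mathcal X=[0,1]$ with cells of equal length, $p=q=t_\phi=1$, $\Phi=[-1,1]$ and $g=\tilde\phi=0$. Use Zhou's default values $\eta=1/4$ and $\epsilon_\gamma=10^{-4}$. All four conditions hold in both examples, with $\ell=1$.

First let $\kappa=2$, $\Omega=[-1,1]\times[-1,5]$, $\tilde\omega=(0,4)$ and $\tilde x\in\mathcal X_1$. Then $\Theta^*=\{(\beta,\beta,0):|\beta|\le1\}$. Since $\omega_1^t+\omega_2^t=4$, we have $d(\theta^t,\Theta^*)\ge\sqrt2$ for every $t$. The strong law fails as well. Except at restart times, $\omega_2^t-\omega_1^t\ge2$, so for all $t$
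$$P(X^{t+1}\in\mathcal X_2\mid\mathcal F_t)\le\tfrac12\mathbf 1_2(X^t)+\tfrac12e^{-2}.$$
By (5), the upper limiting frequency of $\mathcal X_2$ is at most $e^{-2}$, whereas $p_{\omega^*}(\mathcal X_2)=1/2$.

It is not even enough for $\theta^\infty$ to be interior to $\Theta$. Let $\kappa=4$, and let $\Omega$ be the closed ball of radius $1/2$ about $\tilde\omega=0$. While $\gamma_t=1$, an update has length $\sqrt3/2$, so every second iteration is a restart. After $n$ iterations the cell of $\tilde x$ has count at least $\lfloor n/2\rfloor$. The flatness test requires all four counts to lie in $(3n/16,5n/16)$, and hence both $n\ge4$ and $\lfloor n/2\rfloor<5n/16$. This is impossible. The step size stalls at one, and $d(\theta^t,\Theta^*)=\sqrt3/2$ for every even $t$.

## 5 Discussion

The simplification comes from the cancellation of $1/Z$ in $y_i-y_j$. A closely related observation is equation (3.2) of Fort et al. (2015), where the mean field of the normalized weights is a state-dependent multiple of their error. The identity behind it also underlies self-healing umbrella sampling (see Fort et al. 2017). Those articles go on to use a Lyapunov function and the theory of Andrieu et al. (2005). In our coordinates the coefficient is constant, so Lemma 2 applies directly.

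Both averaging lemmas use known ideas. Lemma 1 adapts the argument of Breiman (1960) to slowly varying kernels. Laitinen and Vihola (2024) give a streamlined proof of such laws for a fixed target through the Poisson equation. Lemma 2 is a linear case of the connection between stochastic approximation and averages of the noise (Clark 1984, Wang et al. 1997).

The correction concerns reinitialization. The scheme of Andrieu et al. (2005) enlarges its truncation set after each restart, while Algorithm 1 keeps the set fixed. Without restarts, the flatness test was studied by Atchadé and Liu (2010) and by Jacob and Ryder (2014). The latter assume a proposal density bounded below and a bounded acceptance ratio. The Appendix shares their idea that the chain leaves heavily penalized cells and is slow to return, and carries it out for local proposals, proposal adaptation and restarts. The resulting radius $R$ is far too large to guide practice, and a realistic bound is left for future work.

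## Appendix: Stability analysis

Translating all weights by a constant, assume that $\sum_i\tilde\omega_i=0$. Every update of $\phi^t$ is a convex combination, so $\phi^t\in\Phi_0$ for all $t$. Outside restarts, one iteration changes $\omega^t$, and each difference $\omega_i^t-\omega_j^t$, by at most one. If $\Omega$ contains the ball of radius $R$ about $\tilde\omega$, restart times are therefore more than $R$ apart.

Put $M_t=\max_i\omega_i^t$ and call $M_t-\omega_i^t$ the *depth* of cell $i$ at time $t$. The *free continuation* from time $t$ is the algorithm run from its current state with restarts disabled. It agrees with the actual run up to the next restart time.

**Lemma 5.** *For every $a\ge0$ there is an $\epsilon_a>0$, and for every integer $T>\ell$ there is a $b=b(a,T)>a$, neither depending on $\Omega$, with the following property. Suppose that at time $t$ the chain is in a cell of depth zero, some depth exceeds $b$, and no depth lies in $(a,b]$. Then, given $\mathcal F_t$, with probability at least $\epsilon_a$ the free continuation is in a cell of positive depth at every time in $(t+\ell,t+T]$.*

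*Proof.* Let $B$ be the union of the cells of depth at most $a$ at time $t$. We take $b\ge T$, so the other cells keep positive depth through time $t+T$. It suffices to leave $B$ by time $t+\ell+1$ and not return by time $t+T$.

*The first move.* Put $\mu(dy)=\min\{S_0(X^t,y),p(y)\}\,dy$. Almost surely its mass is at least a constant $\zeta_0>0$. To see this, partition $\mathcal X$ into finitely many measurable pieces of diameter at most $\delta_q$. For $x,y$ in one piece, (C2) gives $S_0(x,y)\ge\epsilon_qp(y)/\|p\|$, which settles the pieces of positive measure. Null pieces are almost surely never proposed. This leaves only $X^t=\tilde x$, for which $\mu\ne0$ by (C3).

*Leaving $B$.* Starting from $\mu$, follow $S_0$ for at most $\ell$ steps and stop on reaching $B^c$. The exit measure is
$$\lambda=\sum_{j=0}^{\ell}\mu(\mathbf 1_BS_0)^j\mathbf 1_{B^c},$$
where an indicator restricts a measure to its set. By (C3), and by $\mu\le p$ and $pS_0\le p$,
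$$\lambda(\mathcal X)\ge\mu S_0^\ell(B^c)\ge\zeta:=\zeta_0\,\delta\min_i\nu(\mathcal X_i),\qquad\lambda\le(\ell+1)\,p\mathbf 1_{B^c}.$$
Through time $t+\ell$, the cells in $B$ have depth at most $a+\ell$. By (3), transitions from $B$ during this period dominate $cS_0$, where $c=(1-\alpha)e^{-a-\ell}$. The first exit time $\sigma$ thus satisfies
$$P(\sigma\le t+\ell+1,\ X^\sigma\in\cdot\mid\mathcal F_t)\ge c^{\ell+1}\lambda.$$

*Staying outside $B$.* By (C4), $\|\log t_\phi-\log t_{\phi'}\|$ is bounded on the compact convex set $\Phi_0$. So (4) gives a constant $C=C(T)$ such that
$$K_{\theta^s}\le L:=I+CK_{\theta^t}\qquad(t\le s\le t+T),$$
where $I$ is the identity kernel. Given $\mathcal F_\sigma$, the probability of returning to $B$ by time $t+T$ is then at most $\psi(X^\sigma)$, where $\psi=\sum_{j=1}^TL^j\mathbf 1_B$.

The measure $\pi(dy)=e^{M_t-\omega^t(y)}p(y)\,dy$ is invariant for $K_{\theta^t}$, so $\pi L=(1+C)\pi$. Moreover, $p\mathbf 1_{B^c}\le e^{-b}\pi$ and $\pi(B)\le e^a$. Consequently
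$$\lambda(\psi)\le(\ell+1)T(1+C)^Te^{a-b}\le\zeta/2$$
for a large enough $b$. The required probability is at least
$$c^{\ell+1}\int(1-\psi)_+\,d\lambda\ge c^{\ell+1}\zeta/2=:\epsilon_a,$$
which does not depend on $T$. ∎

Given a level $r$, call $t$ a *peak* if $M_t>r$ and $X^t$ is in a cell of depth zero. The *upper density* of a set $A$ of times is $\limsup_n|A\cap[1,n]|/n$.

**Lemma 6.** *For every $\epsilon>0$ there are $r\ge|\tilde\omega|$ and $R_0$ such that, if $\Omega$ contains the ball of radius $R\ge R_0$ about $\tilde\omega$, the peaks almost surely have upper density at most $\epsilon$.*

*Proof.* Put $a_0=0$. For $k=0,\ldots,\kappa-1$ in turn, choose $T_k>\ell$ with $(\ell+1)/(T_k\epsilon_{a_k})\le\epsilon/(2\kappa)$, and put $a_{k+1}=b(a_k,T_k)$. Let $r=\max\{a_\kappa,|\tilde\omega|\}$.

At a peak some depth exceeds $r$, because the weights sum to zero. At most $\kappa-1$ depths are positive, so one of the $\kappa$ intervals $(a_k,a_{k+1}]$ contains no depth. Call the least such $k$ the *type* of the peak. A peak $t$ of type $k$ is *good* if there is no peak in $(t+\ell,t+T_k]$, or if there is a restart time in $[t,t+T_k]$. This event is $\mathcal F_{t+T_k}$-measurable. By Lemma 5, its probability given $\mathcal F_t$ is at least $\epsilon_{a_k}$.

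Any $T_k$ consecutive times contain at most $\ell+1$ good peaks of the first kind, since all of them lie within $\ell$ of the earliest. Those of the second kind have upper density at most $(T_k+1)/R$. Applying (5) to the indicator of a good peak of type $k$, we find that all peaks of type $k$ have upper density at most
$$\frac1{\epsilon_{a_k}}\left(\frac{\ell+1}{T_k}+\frac{T_k+1}{R}\right).$$
This is at most $\epsilon/\kappa$ for large $R$. Summing over $k$ completes the proof. ∎

*Proof of Theorem 4.* Choose $0<\epsilon<\min\{1/(2\kappa),\,\eta\epsilon_\gamma/(2\kappa^2)\}$. Take $r$ and $R_0$ from Lemma 6, and put
$$R=\max\{R_0,\ (2r+1)/\epsilon,\ \kappa(r+1)+r\}.$$
Let $\chi_t$ indicate that $t+1$ is a peak. An update lowers every weight by $\gamma_t/\kappa$ and adds $\gamma_t$ to the weight of the visited cell, while a restart gives $M_{t+1}\le r$. Considering a cell of maximal weight at time $t+1$, we obtain
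$$M_{t+1}\le\max\{r,\ M_t+\gamma_t(\chi_t-1/\kappa)\}.\tag{7}$$

*The step size does not stall.* Suppose that it stalls at $\gamma\ge\epsilon_\gamma$, and cut the subsequent run at the restarts. Every stretch but the first begins at $\tilde\omega$, and the first begins at a fixed point that contributes only a constant below. Over a stretch $[u,v]$ with $\omega^u=\tilde\omega$, inequality (7) shows that $\gamma(c_i-\bar c)$ changes by
$$\omega_i^v-\tilde\omega_i\le M_v+r\le2r+\sum_{u\le t<v}\chi_t.$$
A restart adds at most one more. The counters at time $n$ therefore satisfy
$$\limsup_n\frac{\gamma(c_i-\bar c)}n\le\epsilon+\frac{2r+1}R\le2\epsilon.$$
The deviations $c_i-\bar c$ sum to zero, and $\bar c/n\to1/\kappa$. Hence
$$\limsup_n\max_i\frac{|c_i-\bar c|}{\bar c}\le\frac{2\kappa^2\epsilon}{\epsilon_\gamma}<\eta.$$
The flatness test eventually passes, a contradiction. Thus (1) holds almost surely.

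*The weights stay in the ball.* By Lemma 6 and (1), $0\le\hat\chi_t\le1/(2\kappa)$ for all large $t$. By (6) and (7), $N_t=M_t-\hat\chi_t$ then satisfies
$$N_{t+1}\le\max\{r,\ N_t-\gamma_t/(2\kappa)\}.$$
Since $\sum\gamma_t=\infty$, for all large $t$ we have $N_t\le r$ and so $M_t\le r+1$. As the weights sum to zero, $|\omega^t|\le\sum_i(M_t-\omega_i^t)=\kappa M_t$. Thus $\theta^t$ eventually stays in the compact set $\{|\omega-\tilde\omega|\le R\}\times\Phi_0\subseteq\Theta$. This proves $P(\mathcal E)=1$, and Theorem 3 gives (2). ∎
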